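# The Sharp Order of Exact Penalization Below the Sard Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which generalized augmenting functions are exact for almost every right-hand side when the constraints are not smooth enough for Sard's theorem. The programs have $n$ variables, $m$ equality constraints of Hölder class $s$, and an objective and inequality constraints of Hölder class $t$, and they satisfy a standard growth condition. Let $n>m\ge1$, $k=n-m+1$, $1\le s<k$ and $t\ge1$, with $t<n$ if $m=1$. The critical order $\gamma^*$ is $t/n$ if $m=1$. For $m\ge2$ it is $\min\{s,t\}/k$ if $2s\ge k+1$, and $0$ otherwise. For equality constrained programs, an augmenting function is exact almost everywhere throughout this class if and only if it dominates a positive multiple of $\|\cdot\|^{\gamma^*}$ in a punctured neighborhood of the origin. Inequality constraints do not change the order. At the critical order, the least exact penalty parameter is bounded in measure, uniformly over bounded families of programs. At any higher order this fails even for $C^\infty$ programs. For equality constrained programs with $\gamma^*>0$, we also find the sharp bound on the Hausdorff dimension of the exceptional right-hand sides.

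*MSC subject classification.* 90C30, 90C31, 58C25.

*Key words.* Generalized augmented Lagrangian, lower-order penalty, calmness, least exact penalty parameter, Sard's theorem.

## 1. Introduction

An exact penalty function replaces a constrained program by one unconstrained problem with a finite parameter. In Rockafellar and Wets (1998) the penalty is generated by a convex augmenting function. Huang and Yang (2003) removed the convexity. Their scheme covers the lower-order penalties of Luo et al. (1996) and the nonlinear penalties of Rubinov et al. (1999), and it characterizes exactness by a lower estimate for the optimal value function. Nonconvex augmenting functions are expected to be exact under weaker hypotheses and to need smaller parameters. Since the value function is unknown, the characterization does not say which of them have these advantages for a given kind of data.

There are two established ways to obtain exactness without assuming a constraint qualification. The first uses analytic structure. For compact subanalytic problems some positive order is exact (Warga 1992, Dedieu 1992, Luo et al. 1996). See Dolgopolik (2016) for the general passage from error bounds to penalties.

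The second treats the right-hand side as generic. With inequality constraints alone, monotonicity gives calmness almost everywhere (Clarke 1976). With equality constraints, calmness holds on a dense set (Burke 1991). It holds almost everywhere when a Sard theorem applies, as in the smooth and tame settings of Spingarn and Rockafellar (1979) and Ioffe (2007). For $m$ equations in $n$ variables, Sard's theorem needs smoothness of order $k=n-m+1$. This is far more than is usually assumed in optimization.

In this paper, we study programs below that threshold, under the growth condition (2). Let the equality constraints have smoothness $s$, and let the remaining data have smoothness $t$. Suppose that $n>m\ge1$, $1\le s<k$ and $t\ge1$, with $t<n$ if $m=1$. Put

$$
\gamma^*=\begin{cases} t/n, & m=1,\\ \min\{s,t\}/k, & m\ge2,\ 2s\ge k+1,\\ 0, & m\ge2,\ 2s<k+1.\end{cases}\tag{1}
$$

We prove that penalizing the equalities with order $\gamma^*$ and the inequalities linearly is exact for almost every feasible right-hand side. Order zero means a penalty that jumps at the origin. Conversely, suppose that an augmenting function is of smaller order along even one sequence of equality perturbations. Then it fails for some program of the class, on a set of positive measure, whatever multiplier is used. In particular, no convex augmenting function that is finite near the origin is adequate for any of these classes.

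The same number governs $C^\infty$ programs. For them the $l_1$ penalty is exact almost everywhere. However, $\gamma^*$ is the highest order at which the least exact penalty parameter can be bounded in measure in terms of the growth and the $s$ and $t$ Hölder norms of the data. This gives a precise form to the expectation that lower orders need smaller parameters.

Several ideas come from elsewhere. Counting components of sublevel sets by local polynomial approximation goes back to Yomdin (1985). Related bounds appear in persistent homology (Cohen-Steiner et al. 2010, Buhovsky et al. 2022), and Picard (2008) relates such counts to $p$-variation. We need a bound at the critical exponent for a maximum of several functions, and we prove it directly. The maximum is the scalarization of Pascoletti and Serafini (1984). Our counterexamples adapt the nested cubes of Whitney (1935) and Kaufman (1979).

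Section 2 fixes the setting. Exactness at order $\gamma^*$ is proved in §3, and the converse in §4. In §5 we compute the sharp dimension bound for the exceptional set of equality constrained programs.

## 2. Generalized augmented Lagrangians and classes of programs

We write $\|\cdot\|$ for the maximum norm, $|x|$ for the Euclidean norm, $|E|$ for outer Lebesgue measure and $\mathbf 1$ for a vector of ones. For $s=l+\alpha\ge1$, with $l$ an integer and $0<\alpha\le1$, let $\mathcal C^s$ consist of the maps whose derivatives of order $l$ are locally $\alpha$-Hölder. Thus $\mathcal C^1$ means locally Lipschitz, and $\mathcal C^2=C^{1,1}$.

Let $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^q$ be continuous, where $q\ge0$. For $b=(u,v)$ consider

$$
(P_b)\qquad \inf f(x)\quad\text{s.t.}\quad g(x)=u,\quad h(x)\le v,
$$

with optimal value $p(b)$. As in Theorem 4.1 of Huang and Yang (2003), we assume that

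$$
f\ge0,\quad\text{and}\quad X_M=\{x: f(x)\le M,\ \|g(x)\|\le M,\ h(x)\le M\mathbf 1\}\ \text{ is bounded for every }M.\tag{2}
$$

Then $p$ is lower semicontinuous (lsc), and its finite values are attained.

**Definition 2.1** (Huang and Yang 2003). A *generalized augmenting function* is an lsc, level-bounded function $\sigma:\mathbb R^{m+q}\to[0,+\infty]$ that vanishes exactly at the origin. With $w=(w',w'')\in\mathbb R^m\times\mathbb R^q$, the associated Lagrangian is

$$
l_b(x,y,r)=\inf\{f(x)-\langle y,w\rangle+r\sigma(w):\ g(x)+w'=u,\ h(x)+w''\le v\}.
$$

A vector $y$ *supports an exact penalty representation* of a feasible $(P_b)$ if, for all large $r$, the function $l_b(\cdot,y,r)$ has the same infimum and the same minimizers as $(P_b)$.

Exactness implies that, for some $r>0$,

$$
p(b-w)\ge p(b)+\langle y,w\rangle-r\sigma(w)\qquad\text{for all }w.\tag{3}
$$

For $b\in\operatorname{dom}p$, the *least exact penalty parameter* $r_\sigma(b)\in[0,+\infty]$ is the infimum of those $r>0$ for which (3) holds with $y=0$. If it is finite, then $y=0$ supports an exact penalty representation. Indeed, $l_b(\cdot,0,r)=f+r\rho$, where $\rho\ge0$ vanishes exactly on the feasible set, and $f+r\rho\ge p(b)+(r-r')\rho$ for $r>r'>r_\sigma(b)$.

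**Definition 2.2.** The class $\mathcal P(s,t)$ consists of the programs that satisfy (2) and have $g\in\mathcal C^s$ and $f,h\in\mathcal C^t$. A family of such programs is *bounded* if these Hölder norms are uniformly bounded on each ball and the sets $X_M$ are uniformly bounded for each $M$.

From now on $n,m,k,s,t$ are as in (1), so that $k\ge2$ and $0\le\gamma^*<1$. We use the convention $\|u\|^0=1$ for $u\ne0$ and $\|0\|^0=0$.

**Example 2.1.** Let all data be $C^{1,1}$ and let $n\ge m+2$. If $m=1$, then $\gamma^*=2/n$. If $m\ge2$, then $\gamma^*=2/3$ for $n=m+2$, and $\gamma^*=0$ for $n\ge m+3$.

We use the following case of the refined Sard theorem (Bates 1993, Moreira 2001; see Theorem 1.1 of Ferone et al. 2019).

**Proposition 2.1.** *Let $m\ge2$, $s>1$ and $g\in\mathcal C^s$. The image under $g$ of $\{x:\operatorname{rank}Dg(x)\le m-2\}$ has zero Hausdorff measure in dimension $m-2+(k+1)/s$. In particular, it is Lebesgue null if $2s\ge k+1$.*

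## 3. Exact penalty representation

We begin with a covering lemma.

**Lemma 3.1.** (i) *Let $0<\gamma\le1$ and let $D$ be a real function on an interval. Suppose that $\sum_i(D(\tau_i)-D(\tau_i'))^{1/\gamma}\le V$ for every finite family of disjoint intervals $[\tau_i,\tau_i']$ with $D(\tau_i)>D(\tau_i')$. Then*

$$
|\{\tau:\ D(\tau)-D(\tau')>R(\tau'-\tau)^\gamma\text{ for some }\tau'>\tau\}|\le5VR^{-1/\gamma}.
$$

(ii) *Let $q\ge1$ and let $\pi:\mathbb R^q\to[0,+\infty]$ be lsc and nonincreasing. The set of $v$ such that $\|v\|\le M$, $\pi(v)\le L$ and $\pi(v+\lambda\mathbf 1)<\pi(v)-R\lambda$ for some $\lambda>0$ has measure at most $C(q,M)L/R$.*

**Proof.** In (i), any disjoint family of the intervals $[\tau,\tau']$ has total length at most $VR^{-1/\gamma}$. Apply the Vitali $5r$-covering lemma. In (ii) the set is Borel, because $\inf_{\lambda\ge0}\{\pi(v+\lambda\mathbf 1)+R\lambda\}$ is lsc in $v$. Apply (i) with $\gamma=1$ to $\min\{\pi,L\}$ on each line parallel to $\mathbf 1$, and integrate. □

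### 3.1. Components of sublevel sets

In §§3.1 and 3.2, fix $1\le\beta<k$, $L\ge1$ and functions $\phi_0,\dots,\phi_q\in\mathcal C^\beta$ on $\mathbb R^k$. Assume that their global Lipschitz constants, and the global Hölder constants of their highest derivatives, are at most $L$. Assume also that $\phi_0(\xi)\ge\max\{0,|\xi|-L\}$. For $a\in\mathbb R^q$ put $a_0=0$ and

$$
\Phi_a=\max_{0\le j\le q}(\phi_j-a_j).
$$

**Definition 3.1.** Consider a finite family of pairs $(\xi_i,J_i)$, where $J_i=[c_i,c_i+d_i)$, $d_i>0$ and $\Phi_a(\xi_i)\le c_i$. It is *separated for* $\Phi_a$ if, whenever $i\ne i'$ and $c\in J_i\cap J_{i'}$, the points $\xi_i$ and $\xi_{i'}$ lie in different components of $\{\Phi_a\le c\}$.

**Lemma 3.2.** *Let $L'\ge1$. There is a measurable function $V\ge0$ on $\{\|a\|\le L'\}$ such that every family separated for $\Phi_a$, with all $J_i\subset[0,L']$, satisfies*

$$
\sum_i d_i^{k/\beta}\le V(a).\tag{4}
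$$

*The integral of $V$ is bounded in terms of $k,q,\beta,L,L'$ only. For $q=0$, $V$ is a constant with such a bound.*

**Proof.** Constants depend only on the listed quantities. Write $\Phi=\Phi_a$ and $\psi_j=\phi_j-a_j$. The set $\{\Phi\le L'\}$ lies in a fixed ball $B_0$.

Let $J_i^+=[c_i+d_i/2,\,c_i+d_i)$, and let $K_i$ be the component of $\{\Phi\le c_i+d_i/2\}$ that contains $\xi_i$. Let $\bar\xi_i$ minimize $\Phi$ on $K_i$, and put $e_i=c_i+d_i/2-\Phi(\bar\xi_i)$. Then $\bar\xi_i$ is a local minimizer of $\Phi$, and

$$
d_i/2\le e_i\le L',\qquad J_i^+\subset\Phi(\bar\xi_i)+[e_i,2e_i].\tag{5}
$$

Fix $A\ge L'$ with $A>C_1$ and $A\ge3C_2$. The constants $C_1,C_2$ appear below and do not depend on $A$. Choose a dyadic number $\ell_i\le1$ with $A\ell_i^\beta\le e_i<A(2\ell_i)^\beta$, and a closed dyadic cube $Q_i\ni\bar\xi_i$ of side $\ell_i$. Since $d_i^{k/\beta}\le Cd_i\ell_i^{k-\beta}$, it suffices to bound $\sum_i d_i\ell_i^{k-\beta}$.

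Put $\kappa=(k-\beta)/(k-1)\in(0,1]$. Call $i$ *tied* if $|\psi_j(\bar\xi_i)-\psi_{j'}(\bar\xi_i)|\le2L\ell_i^\kappa$ for some $j\ne j'$. If $i$ is not tied, then $\Phi$ equals a single $\psi_j$ on the ball $B(\bar\xi_i,\ell_i^\kappa)$. If moreover $\beta>1$, then $\nabla\phi_j(\bar\xi_i)=0$, and Taylor's formula gives a polynomial map $P_i$ of degree at most $\beta-1$ with

$$
|\ell_i^{1-\beta}\nabla\phi_j(\bar\xi_i+\ell_i\zeta)-P_i(\zeta)|\le C_0|\zeta|^{\beta-1}\qquad(\zeta\in\mathbb R^k).
$$

Call such an index *steep* if $\max_{|\zeta|\le1}|P_i(\zeta)|>2C_0$. Indices that are neither tied nor steep are *flat*.

*Step 1: flat indices.* Fix a unit vector $\mathbf n$ and let $\varphi(r)=\Phi(\bar\xi_i+r\mathbf n)$. By the equivalence of norms on polynomials, there is $C_1\ge L$ such that $|\varphi'(r)|\le C_1\max\{\ell_i,r\}^{\beta-1}$ for almost every $r<\ell_i^\kappa$. For $\beta=1$ this is just the Lipschitz bound. For $r\ge\ell_i^\kappa$ we have $|\varphi'|\le L$ and $r^{k-1}\ge\ell_i^{k-\beta}$. Hence

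$$
|\varphi'(r)|\le C_1\ell_i^{\beta-k}r^{k-1}\quad\text{for almost every }r\ge\ell_i.\tag{6}
$$

Also, $\varphi(r)\le\varphi(0)+C_1\ell_i^\beta<\varphi(0)+e_i$ for $r\le\ell_i$. Define the Borel set

$$
S_i=\{\xi:\ \Phi(\xi)\in J_i^+,\ \Phi\le\Phi(\xi)\text{ on the segment }[\bar\xi_i,\xi]\}\subset B_0.
$$

The set $E=\{r\ge0:\bar\xi_i+r\mathbf n\in S_i\}$ lies in $(\ell_i,\infty)$. It contains the first time at which $\varphi$ reaches each level in $J_i^+$. Thus (6) gives

$$
d_i/2\le\int_E|\varphi'|\,dr\le C_1\ell_i^{\beta-k}\int_Er^{k-1}\,dr.
$$

Integration over $\mathbf n$ yields $d_i\ell_i^{k-\beta}\le C|S_i|$.

The sets $S_i$ are disjoint. Indeed, a point $\xi\in S_i\cap S_{i'}$ would connect $\xi_i$ to $\xi_{i'}$ in $\{\Phi\le\Phi(\xi)\}$, with $\Phi(\xi)\in J_i\cap J_{i'}$. So the flat indices contribute at most $C|B_0|$.

*Step 2: indices with a common cube.* We claim that, for every dyadic cube $Q$ of side $\ell\le1$,

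$$
\sum_{i:\,Q_i=Q}d_i\ell_i^{k-\beta}\le C|Q|.\tag{7}
$$

Let $T$ be the maximum of the Taylor polynomials of the $\psi_j$ at the center of $Q$. Then $|T-\Phi|\le\epsilon:=C_2\ell^\beta$ on $Q$, and $3\epsilon\le e_i$ whenever $Q_i=Q$.

The local minimizers of $T|_Q$ form a semialgebraic set of bounded complexity. This set therefore has a bounded number of components (Bochnak et al. 1998, §9.3). The function $T$ is constant on each of them, because it is continuous and has only countably many local minimum values.

Let $K_i'$ be the component of $\{\xi\in Q:T(\xi)\le T(\bar\xi_i)+\epsilon\}$ that contains $\bar\xi_i$. On $K_i'$ we have $\Phi\le\Phi(\bar\xi_i)+3\epsilon$, so $K_i'\subset K_i$. A minimizer of $T$ on $K_i'$ is a local minimizer of $T|_Q$. Its component $Z_i$ in the set of local minimizers satisfies

$$
Z_i\subset K_i'\subset K_i,\qquad|T(Z_i)-\Phi(\bar\xi_i)|\le\epsilon.
$$

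If $Z_i=Z_{i'}$ with $i\ne i'$, then $K_i$ meets $K_{i'}$, so separation forces $J_i^+\cap J_{i'}^+=\emptyset$. By (5), $J_i^+\subset T(Z_i)+[0,C\ell^\beta]$. Hence $\sum_{Q_i=Q}d_i\le C\ell^\beta$, which is (7).

*Step 3: steep indices.* By the equivalence of norms, there is $c_0>0$ such that $|P_i|>C_0$ on some ball of radius $2c_0$ inside the unit ball. The gradient of $\phi_j$ does not vanish on the corresponding ball in $B(\bar\xi_i,\ell_i)$. Since $\bar\xi_i$ is critical, we obtain a ball $B_i\subset B(\bar\xi_i,\ell_i)$ of radius $c_0\ell_i$ on which

$$
c_0\ell_i\le\operatorname{dist}(\cdot,\{\nabla\phi_j=0\})\le\ell_i.
$$

Select one such ball for each cube that belongs to a steep index. For a given point and a given $j$, the displayed inequality allows only a bounded number of scales. At each scale, only a bounded number of cubes are close enough. Thus the selected balls have bounded overlap, and they lie in a fixed ball. The cubes therefore have bounded total volume, and by (7) the steep indices contribute a bounded amount.

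*Step 4: tied indices.* Consider the dyadic cubes of side $\ell\le1$ that meet $B_0$. Let $W(a)$ be the total volume of those at whose center $|\psi_j-\psi_{j'}|\le2L(1+\sqrt k)\ell^\kappa$ for some $j\ne j'$. By (7), the tied indices contribute at most $CW(a)$. For a fixed cube, the condition holds on a set of $a$ of measure at most $C\ell^\kappa$. Hence $\int W\le C\sum_\ell\ell^\kappa<\infty$. Take $V=C(1+W)$. □

### 3.2. One equality constraint

Let $\theta:\mathbb R^k\to\mathbb R$ be continuous and let $M\ge1$. Assume that

$$
\text{for each }|\tau|\le M+1\text{ there is }\xi\text{ with }\theta(\xi)=\tau,\ \ \phi_0(\xi)\le L,\ \ \phi_j(\xi)\le-M\ (j\ge1).\tag{8}
$$

Put $\gamma=\beta/k$ and

$$
\pi(\tau,v)=\inf\{\phi_0(\xi):\theta(\xi)=\tau,\ \phi_j(\xi)\le v_j\ (j\ge1)\}.
$$

Then $0\le\pi\le L$ on $[-M,M]^{1+q}$.

**Proposition 3.1.** *Let $E_R$ be the set of $(\tau,v)\in[-M,M]^{1+q}$ for which some $\xi$ satisfies*

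$$
\phi_0(\xi)+R\Big(|\theta(\xi)-\tau|^\gamma+\max_{j\ge1}(\phi_j(\xi)-v_j)^+\Big)<\pi(\tau,v).\tag{9}
$$

*The maximum is zero if $q=0$. Then $|E_R|\le CR^{-1/(q+2)}$ for $R\ge1$, where $C$ depends only on $k,q,\beta,L,M$.*

**Proof.** The set $E_R$ is relatively open. We may assume that $R\ge4L$, so that both residuals in (9) are less than $1$. Put $L'=M+3L+2$ and

$$
D(\tau,a)=\min\{\Phi_a(\xi):\theta(\xi)=\tau\},\qquad|\tau|\le M+1.
$$

This function is lsc, is $1$-Lipschitz in $a$, and takes values in $[0,L']$ when $\|a\|\le L'$.

Take disjoint intervals $[\tau_i,\tau_i']$, listed from left to right, with $D(\tau_i,a)>D(\tau_i',a)$. Let $\xi_i$ attain $D(\tau_i',a)$ and let $J_i=[D(\tau_i',a),D(\tau_i,a))$. For $i<i'$, a connected set containing $\xi_i$ and $\xi_{i'}$ meets $\{\theta=\tau_{i'}\}$, where $\Phi_a\ge D(\tau_{i'},a)$. So the family is separated.

Now apply Lemmas 3.2 and 3.1(i), first to $\theta$ and then to $-\theta$. Let $\mathcal B$ be the relatively open set of $(\tau,a)$ with $|\tau|\le M$ and $\|a\|\le L'$ such that

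$$
D(\tau,a)>D(\tau',a)+N|\tau-\tau'|^\gamma\quad\text{for some }|\tau'|\le M+1.
$$

We obtain $|\mathcal B|\le CN^{-1/\gamma}\le C/N$ for $N\ge1$. If $q=0$, then $D=\pi$ and the proof is complete.

Let $q\ge1$. Define $R_1\ge1$ by $R=4R_1^{q+2}$, and put $N=R_1^{q+1}$ and $\lambda=1/(8R_1)$. Fix $\tau$, and let $\mathcal B_\tau$ be the slice of $\mathcal B$. Let $\mathcal B_\tau^*$ be the set of centers of cubes in which $\mathcal B_\tau$ has density at least $(\lambda/2)^q$. The Hardy–Littlewood inequality gives $|\mathcal B_\tau^*|\le CR_1^q|\mathcal B_\tau|$.

For $\|v\|\le M$ put $c=\pi(\tau,v)$ and $a=v-c\mathbf 1$. An optimal point shows that $D(\tau,a)\le c$. Strict inequality would give a feasible point with $\phi_0<c$. Hence $v=a+D(\tau,a)\mathbf 1$, so $v$ is the image of $a$ under a fixed $2$-Lipschitz map. Together with Lemma 3.1(ii), this shows that, outside a set of $v$ of measure at most $C(R_1^{-1}+R_1^q|\mathcal B_\tau|)$,

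$$
a\notin\mathcal B_\tau^*\qquad\text{and}\qquad\pi(\tau,v+\mu\mathbf 1)\ge c-R_1\mu\quad(\mu\ge0).
$$

Fix such a $v$, and suppose that $\xi$ satisfies (9). Put

$$
d=c-\phi_0(\xi)>0,\qquad\delta=|\theta(\xi)-\tau|,\qquad e=\max_{j\ge1}(\phi_j(\xi)-v_j)^+,\qquad a'=a+(d+e)\mathbf 1.
$$

Then $\Phi_{a'}(\xi)=c-d$. Since $a\notin\mathcal B_\tau^*$, there is $a''\notin\mathcal B_\tau$ with $\|a''-a'\|\le\lambda(d+e)$. The choice of $L'$ ensures that $\|a''\|\le L'$. Therefore

$$
D(\tau,a')\le c-d+\eta,\qquad\text{where }\eta=N\delta^\gamma+2\lambda(d+e).
$$

A point attaining $D(\tau,a')$ satisfies $\phi_j\le v_j+e+\eta$ for $j\ge1$. It follows that

$$
c-R_1(e+\eta)\le\pi(\tau,v+(e+\eta)\mathbf 1)\le c-d+\eta.
$$

Thus $d\le R_1e+2R_1N\delta^\gamma+(d+e)/2$. This gives $d\le4R_1N(\delta^\gamma+e)=R(\delta^\gamma+e)$, contrary to (9). Integrating over $\tau$, we obtain $|E_R|\le C(R_1^{-1}+R_1^q/N)\le C/R_1$. □

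### 3.3. The general program

**Theorem 3.1** (Exactness at the critical order). *Let $\sigma$ be a generalized augmenting function such that, for some $c>0$ and all $w$ near the origin,*

$$
\sigma(w)\ge c\big(\|w'\|^{\gamma^*}+\|w''\|\big).\tag{10}
$$

(i) *For every program in $\mathcal P(s,t)$ and almost every $b\in\operatorname{dom}p$, the vector $y=0$ supports an exact penalty representation of $(P_b)$.*

(ii) *For every bounded family $\mathcal F\subset\mathcal P(s,t)$ and every $M\ge1$,*

$$
\lim_{r\to\infty}\ \sup_{\mathcal F}\ \big|\{b:\ \|b\|\le M,\ p(b)\le M,\ r_\sigma(b)>r\}\big|=0.
$$

**Proof.** Statement (i) follows from (ii), applied to a single program.

Let $\sigma_0(w)=\|w'\|^{\gamma^*}+\|w''\|$. Outside any neighborhood of the origin, $\sigma$ is bounded away from zero. Hence $\sigma\ge c'\min\{1,\sigma_0\}$ for some $c'>0$. Since $p\ge0$ and $p(b)\le M$, it suffices to treat $\sigma_0$.

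If $\gamma^*=0$, then (3) with $y=0$ holds for $w'\ne0$ as soon as $r\ge M$. For $w'=0$, apply Lemma 3.1(ii) to $p(u,\cdot)$ and integrate over $u$.

Now let $\gamma=\gamma^*>0$ and $\beta=k\gamma^*$. Suppose that (ii) fails. Then there are $\epsilon>0$ and programs $(f_\nu,g_\nu,h_\nu)\in\mathcal F$ with the following property. The set of $b$ with $\|b\|\le M$ and $p_\nu(b)\le M$ that admit a point $x$ with

$$
f_\nu(x)+\nu\big(\|g_\nu(x)-u\|^\gamma+\|(h_\nu(x)-v)^+\|\big)<p_\nu(b)\tag{11}
$$

has measure at least $\epsilon$. Call $x$ a *witness* for $b$. The residuals of witnesses tend to zero uniformly. For large $\nu$, all witnesses therefore lie in a fixed closed ball $X$.

Suppose first that $m\ge2$, so that $s\ge3/2$. Passing to a subsequence, we may assume that $g_\nu$ and $Dg_\nu$ converge locally uniformly to $g$ and $Dg$, where $g\in\mathcal C^s$. By Proposition 2.1, the compact set

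$$
\Sigma=g(\{x\in X:\operatorname{rank}Dg(x)\le m-2\})
$$

is null. Discard the $b$ whose component $u$ lies in a small neighborhood of $\Sigma$, losing measure less than $\epsilon/2$. For large $\nu$, the remaining witnesses lie in a fixed compact set on which $\operatorname{rank}Dg\ge m-1$.

Fix a point of this set. After reordering variables and constraints, the maps

$$
\Psi_\nu(x)=(g_{\nu,1}(x),\dots,g_{\nu,m-1}(x),x_m,\dots,x_n)=(z,\xi)\in\mathbb R^{m-1}\times\mathbb R^k
$$

are local diffeomorphisms there for large $\nu$. Their inverses are defined on a common product of balls $Z\times B_{3\rho}$ and are uniformly bounded in $\mathcal C^s$. For a small open neighborhood $U$ of the point, $\Psi_\nu(U)\subset Z'\times B_\rho$, where $Z'$ is concentric with $Z$ and has half its radius. Finitely many such $U$ cover the compact set.

If $m=1$, there is no variable $z$, and we take $\xi=x$ and $U=B_\rho\supset X$. In either case it remains to show that the measure of the set of $b$ with a witness in $U$ tends to zero. This set is Borel.

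In the coordinates $(z,\xi)$, the functions $f_\nu$ and $h_\nu$ are uniformly bounded in $\mathcal C^\beta$. They and $g_{\nu,m}$ have a common Lipschitz constant $L_0$ in $z$. Choose a smooth $\zeta:\mathbb R^k\to[0,1]$ that equals $1$ on $B_{2\rho}$ and is supported in $B_{3\rho}$. Choose a smooth $\chi\ge0$ that vanishes on $B_\rho$, is at least $M$ outside $B_{2\rho}$, and equals $|\xi|$ for large $|\xi|$. For $z\in Z$ define

$$
\phi_0=\zeta f_\nu(z,\cdot)+\chi,\qquad\phi_j=\zeta h_{\nu,j}(z,\cdot)-(1-\zeta)M,\qquad\theta=\zeta g_{\nu,m}(z,\cdot)+(1-\zeta)\xi_1.\tag{12}
$$

These functions satisfy the assumptions of §§3.1 and 3.2, with $L$ independent of $\nu$ and $z$. Condition (8) holds at points outside $B_{3\rho}$, because $k\ge2$. Their value function satisfies $\pi_z(\tau,v)\ge\min\{M,p_\nu(z,\tau,v)\}$.

Let $b=(z,\tau,v)$ have a witness $x\in U$, with coordinates $(z',\xi)$, and put $\delta=\|g_\nu(x)-u\|$. For large $\nu$ we have $\delta\le1$ and $z\in Z$. Replacing $z'$ by $z$ changes each function by at most $L_0\delta$. Hence (11) implies (9) for the functions (12), with $R=\nu/(3L_0+1)$. By Proposition 3.1 and Fubini's theorem, these $b$ form a set of measure $O(\nu^{-1/(q+2)})$. This is the required contradiction. □

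**Remark 3.1.** For $m=1$, the proof uses only the continuity of $g$. For example, under (2), a locally Lipschitz program in $n\ge2$ variables with one merely continuous equality constraint has an exact penalty of order $1/n$ for almost every feasible right-hand side.

## 4. Sharpness of the critical order

We first construct a function with frequent drops and then realize it as an optimal value function. Let $\ell_j,\eta_j>0$ satisfy

$$
\ell_1\le1,\qquad\ell_{j+1}\le2^{-j}\ell_j,\qquad\eta_1\le\tfrac12,\qquad\eta_{j+1}\le\eta_j/4.\tag{13}
$$

Put $\varepsilon_j(\tau)=\lfloor\tau/\ell_j\rfloor\bmod2$ and $P=-\sum_j\eta_j\varepsilon_j$. Then $-1\le P\le0$.

**Lemma 4.1.** *Let $2^{-k}\ell_j\le\delta_j\le\ell_j$. For almost every $\tau\in[0,1]$, the inequality $P(\tau+\delta_j)\le P(\tau)-\eta_j/2$ holds for infinitely many $j$.*

**Proof.** The set where $\varepsilon_i(\tau+\delta_j)\ne\varepsilon_i(\tau)$ for some $i<j$ has measure at most $C\sum_{i<j}\delta_j/\ell_i\le C2^{-j}$. Almost every $\tau$ thus belongs to only finitely many of these sets.

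The set where $\varepsilon_j(\tau)=0$ and $\varepsilon_j(\tau+\delta_j)=1$ has period $2\ell_j$ and density at least $2^{-k-1}$. The upper limit of these sets has at least that density in every interval. By the Lebesgue density theorem, it has full measure. For the resulting indices $j$, the drop is at least $\eta_j-\sum_{i>j}\eta_i\ge\eta_j/2$. □

Consider the tree of finite words over an alphabet of $K^N$ letters, where $K\ge2$. Write $\omega^-$ for the parent of $\omega$.

**Lemma 4.2.** *Let $0<\vartheta_i\le1/2$ be summable, and let $s,\beta\ge1$. Label each word by $(a_\omega,c_\omega)\in\mathbb R^d\times\mathbb R$, with $c_\emptyset=0$. Suppose that $\|a_\omega-a_{\omega^-}\|\le\lambda_i$ and $|c_\omega-c_{\omega^-}|\le\mu_i$ for words of length $i$, where*

$$
\sum_i\lambda_i(K^i/\vartheta_i)^s<\infty,\qquad\sum_i\mu_i(K^i/\vartheta_i)^\beta<\infty.\tag{14}
$$

*Then there is $(G,F)\in\mathcal C^s\times\mathcal C^\beta$ on $\mathbb R^N$, equal to $(a_\emptyset,0)$ outside $[0,1]^N$, with the following properties.*

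(i) *Its range contains the limit of the labels along each infinite word.*

(ii) *Every other point of its range lies on a segment $[a_{\omega^-},a_\omega]\times\{c_{\omega^-}\}$ or $\{a_\omega\}\times[c_{\omega^-},c_\omega]$.*

(iii) *It is a uniform limit of $C^\infty$ maps that are bounded in $\mathcal C^s\times\mathcal C^\beta$ and agree with it outside $[0,1]^N$.*

**Proof.** Start with $Q_\emptyset=[0,1]^N$. Divide each cube of generation $i-1$ into $K^N$ equal cells, indexed by its children. Shrink each cell about its center by the factor $1-\vartheta_i$ to obtain $Q_\omega$. Since $\sum\vartheta_i<\infty$, the margins have width at least $c\vartheta_iK^{-i}$.

Choose smooth functions $\chi_\omega,\chi_\omega'$ with values in $[0,1]$, supported in the interior of the cell. Require that $\chi_\omega=1$ on the support of $\chi_\omega'$ and that $\chi_\omega'=1$ on $Q_\omega$. Their derivatives of order $l$ can be bounded by $C_l(K^i/\vartheta_i)^l$. Set

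$$
G=a_\emptyset+\sum_{\omega\ne\emptyset}(a_\omega-a_{\omega^-})\chi_\omega,\qquad F=\sum_{\omega\ne\emptyset}(c_\omega-c_{\omega^-})\chi_\omega'.
$$

Supports within one generation are disjoint, so (14) gives convergence in the Hölder norms. The partial sums prove (iii). A point that lies in cubes of every generation is mapped to the corresponding limit of labels. At any other point of $Q_\emptyset$, consider the last cell containing it. There either $\chi_\omega'=0$ or $\chi_\omega=1$, which gives (ii). □

**Example 4.1.** Let $d=1$, $N=k$, $K=2$ and $1\le\beta<k$. Take integers $n_j\ge j$ that increase fast enough for (13) to hold with

$$
\ell_j=2^{-kn_j},\qquad\eta_j=(j+1)^{-2-2\beta}\ell_j^{\beta/k}.\tag{15}
$$

Identify the words of length $i$ with the grid intervals $I_\omega\subset[0,1]$ of length $2^{-ki}$. Let $a_\omega$ be the midpoint of $I_\omega$, and put $c_\omega=-\sum_{n_j\le i}\eta_j\varepsilon_j(a_\omega)$.

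Take $\vartheta_{n_j}=(j+1)^{-2}$ and $\mu_{n_j}=\eta_j$. For all other $i$, take $\vartheta_i=(i+1)^{-2}$ and $\mu_i=0$. With $\lambda_i=2^{-k(i-1)}$, condition (14) holds, because $s<k$.

Let $\tau\in(0,1)$ not be a dyadic rational. Exactly one infinite word has $a_\omega\to\tau$, and along it $c_\omega\to P(\tau)$. If a segment $[a_{\omega^-},a_\omega]$ contains $\tau$, then $\tau\in I_{\omega^-}$, so $c_{\omega^-}\ge P(\tau)$. Therefore $\min\{F:G=\tau\}=P(\tau)$.

**Example 4.2.** Let $d=2$ and $N=k+1>2s$. For large $K$ there is an integer $A$ with $K^s<A$ and $2A^2\le K^N$. Let $\eta_j=4^{-j^2}$, and let $\ell_j$ be any sequence satisfying (13).

A *node of level* $i$ is a pair $(S,e)$ with the following properties. The set $S\subset[0,1]^2$ is a closed grid square of side $A^{-i}$, $e\in\{0,1\}^i$, and some $u\in S$ has $\varepsilon_j(u_1)=e_j$ for all $j\le i$. The nodes form a tree in which each has at most $2A^2$ children. Embed this tree in the tree of words. Label $(S,e)$ by the center of $S$ and by $-\sum_je_j\eta_j$. Unused words inherit the label of their parent.

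Condition (14) holds for every $\beta$, with $\vartheta_i=(i+1)^{-2}$, $\lambda_i=A^{1-i}$ and $\mu_i=\eta_i$. Hence $G\in\mathcal C^s$ and $F\in C^\infty$.

The segments $[a_{\omega^-},a_\omega]$ and the lines $u_1\in\ell_j\mathbb Z$ form a null set in the plane. Let $u\in[0,1]^2$ lie outside it. Then $u$ is attained, and only through infinite branches of nodes. Each $\varepsilon_j$ is constant near $u_1$, so every such branch has $e_j=\varepsilon_j(u_1)$ for all $j$. Thus $\min\{F:G=u\}=P(u_1)$ for almost every $u\in[0,1]^2$.

We now turn these maps into programs. Let $\hat F=F+\chi$, where $\chi\ge1$ is smooth and coercive and equals $1$ on $[0,1]^N$. Modify $G$ smoothly outside $[0,1]^N$ to a map $\hat G$ that equals $(x_1,\dots,x_d)$ outside a compact set. Since $N>d$, this map is onto. Outside the unit cube $\hat F\ge1\ge1+P$, so the minima computed above are simply increased by $1$.

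For $x=(x',x'')\in\mathbb R^N\times\mathbb R^{m-d}=\mathbb R^n$, set

$$
f=\hat F(x'),\qquad g=(\hat G(x'),x''),\qquad h=0.\tag{16}
$$

Then $p(u,v)=1+P(u_1)$ for almost every $u\in[0,1]^m$ and all $v\ge0$.

When $m\ge2$, $\gamma^*>0$ and $t>s$, we need a smoother objective. In that case we use Example 4.1 with $\beta=s$ and set

$$
f=\exp(x_1''),\qquad g=(\hat G(x'),\ x_1''-\hat F(x'),\ x_2'',\dots,x_{m-1}''),\qquad h=0.\tag{17}
$$

Then $p(u,v)=\exp(u_2+1+P(u_1))$ on the corresponding set. Both programs satisfy (2).

**Theorem 4.1** (Failure above the critical order). *Let $\sigma$ be a generalized augmenting function with*

$$
\liminf_{u\to0,\ u\ne0}\ \sigma(u,0)/\|u\|^{\gamma^*}=0.
$$

(i) *There are a program in $\mathcal P(s,t)$ and a cube $B\subset\operatorname{dom}p$ such that, for almost every $b\in B$, no vector $y$ supports an exact penalty representation of $(P_b)$.*

(ii) *If $\sigma$ is finite and continuous, there is a sequence of $C^\infty$ programs, bounded in $\mathcal P(s,t)$ and with optimal values uniformly bounded on $B$, whose least exact penalty parameters tend to infinity in measure on $B$.*

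**Proof.** (i) Choose $w_j\to0$ in $\mathbb R^m$ with $\delta_j=\|w_j\|>0$ and $\sigma(w_j,0)/\delta_j^{\gamma^*}\to0$. After passing to a subsequence and making a signed permutation of the equality constraints, the first coordinate of $w_j$ is $-\delta_j$.

If $\gamma^*>0$, use Example 4.1 with $\beta=k\gamma^*$, and choose $n_j$ so that $\delta_j\le\ell_j<2^k\delta_j$. If $\gamma^*=0$, use Example 4.2 with $\ell_j=\delta_j$. Since $\gamma^*<1$, a sufficiently sparse subsequence satisfies the requirements of the example, together with

$$
\sigma(w_j,0)+\delta_j\le\eta_j/j.
$$

Take the program (16), or (17) in the case indicated, and let $B=[0,1]^{m+q}$. For almost every $b\in B$, the formula for $p$ holds at $b$ and at $b-(w_j,0)$ for all large $j$. By Lemma 4.1 and $\delta_j=o(\eta_j)$,

$$
p(b-(w_j,0))\le p(b)-\eta_j/4\quad\text{for infinitely many }j.\tag{18}
$$

For any fixed $y$ and $r$, we have $|\langle y,(w_j,0)\rangle|+r\sigma(w_j,0)=o(\eta_j)$. Hence (3) fails.

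(ii) Replace $(G,F)$ by the partial sums in Lemma 4.2. The resulting programs $(f_\nu,g_\nu,0)$ are $C^\infty$ and form a bounded family. Their values $p_\nu$ are uniformly bounded on $B$, because the data are unchanged for $x'\notin[0,1]^N$.

Suppose that their least parameters do not tend to infinity in measure. Then there are $r$ and a set of $b\in B$ of positive measure such that, for infinitely many $\nu$,

$$
p_\nu(b)\le f_\nu(x)+r\sigma(u-g_\nu(x),0)\qquad\text{for all }x.
$$

Uniform convergence and the uniform growth condition give $p(b)\le\liminf_\nu p_\nu(b)$. Passing to the limit yields $p(b)\le p(b-(w',0))+r\sigma(w',0)$ for all $w'$. This contradicts (18). □

Theorems 3.1 and 4.1 give the following classification.

**Corollary 4.1.** (i) *Let $q=0$. A generalized augmenting function $\sigma$ admits an exact penalty representation for every program in $\mathcal P(s,t)$ and almost every feasible right-hand side if and only if*

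$$
\liminf_{u\to0,\ u\ne0}\sigma(u)/\|u\|^{\gamma^*}>0.
$$

(ii) *Let $q\ge0$ and $\gamma>0$. The function*

$$
f(x)+r\big(\|g(x)-u\|_1+\|(h(x)-v)^+\|_1\big)^\gamma
$$

*is an exact penalty for every program in $\mathcal P(s,t)$ and almost every feasible right-hand side if and only if $\gamma\le\gamma^*$.*

**Remark 4.1.** Let $m\ge2$ and $t\ge s$. Then either $\gamma^*>1/2$ or $\gamma^*=0$. So either the square-root penalty is exact almost everywhere throughout the class, or no augmenting function that is continuous at the origin has this property.

**Remark 4.2.** A Hölder error bound of exponent $\gamma$ gives exactness of order $\gamma$ for every Lipschitz objective. By Theorem 4.1 with $t=1$, no exponent above $1/k$ holds almost everywhere for all $\mathcal C^s$ constraints. Thus, when $\gamma^*>1/k$, Theorem 3.1 cannot be deduced from an error bound.

## 5. The exceptional right-hand sides

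Lowering the order below $\gamma^*$ shrinks the worst possible exceptional set. When $m\ge2$, the improvement stops at a dimension determined by the constraints alone.

**Theorem 5.1.** *Let $q=0$, $0<\gamma\le\gamma^*$ and $\sigma=\|\cdot\|^\gamma$. The supremum over $\mathcal P(s,t)$ of the Hausdorff dimension of*

$$
E=\{u\in\operatorname{dom}p:r_\sigma(u)=\infty\}
$$

*equals $\gamma/\gamma^*$ if $m=1$. If $m\ge2$, it equals*

$$
\max\Big\{m-1+\frac{\gamma}{\gamma^*},\ \ m-2+\frac{k+1}{s}\Big\}.
$$

**Proof.** *Upper bound.* When $m\ge2$, remove the set of values in Proposition 2.1. For each remaining $u\in E$, witnesses as in (11) accumulate at a point of $g^{-1}(u)$ where $\operatorname{rank}Dg\ge m-1$. By countable stability of dimension, we may fix $M$ and one of the neighborhoods $U$ in the proof of Theorem 3.1.

Write $\phi_z$ and $\theta_z$ for the functions $\phi_0$ and $\theta$ in (12). We may take them to be $L$-Lipschitz in $z$. As in that proof, each $u=(z,\tau)$ under consideration satisfies (9), now with the present $\gamma$, for arbitrarily large $R$. Hence, for infinitely many dyadic $\delta\to0$, some $\xi$ satisfies

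$$
0<|\theta_z(\xi)-\tau|\le\delta,\qquad\phi_z(\xi)+\delta^\gamma\le\pi_z(\tau).\tag{19}
$$

Fix a small $\delta$ and a point $z_0\in Z$. Consider triples $(z_i,\tau_i,\xi_i)$ satisfying (19), with

$$
\|z_i-z_0\|\le\delta,\qquad\theta_{z_i}(\xi_i)>\tau_i,\qquad\tau_{i+1}-\tau_i>(2L+1)\delta.
$$

For $i<j$ we have $\theta_{z_j}(\xi_i)<\tau_j<\theta_{z_j}(\xi_j)$. Every connected set containing $\xi_i$ and $\xi_j$ therefore meets $\{\theta_{z_j}=\tau_j\}$. On that set,

$$
\phi_{z_0}\ge\phi_{z_0}(\xi_j)+\delta^\gamma-2L\delta\ge\phi_{z_0}(\xi_j)+\delta^\gamma/2.
$$

So the points $\xi_i$, with the intervals $\phi_{z_0}(\xi_i)+[0,\delta^\gamma/2)$, are separated for $\phi_{z_0}$. By Lemma 3.2 there are at most $C\delta^{-\gamma/\gamma^*}$ of them. The case $\theta_{z_i}(\xi_i)<\tau_i$ is symmetric.

Let $z_0$ range over a $\delta$-net. The set of $(z,\tau)$ satisfying (19) is then covered by $C\delta^{-(m-1)-\gamma/\gamma^*}$ cubes of side $O(\delta)$. The upper limit of these sets has dimension at most $m-1+\gamma/\gamma^*$.

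*First lower bound.* Use Example 4.1 with $\beta=k\gamma^*$ and $n_j/n_{j-1}\to\infty$, and the program (16) or (17). Put $\delta_j=(\eta_j/j)^{1/\gamma}<\ell_j$ and

$$
T=[0,1]\cap\bigcap_j\ \bigcup_{i\text{ odd}}[i\ell_j-\delta_j,\ i\ell_j].
$$

Let $\tau\in T$ be nondyadic and lie in $[i\ell_j-\delta_j,i\ell_j]$. Choose a nondyadic $\tau'\in(i\ell_j,i\ell_j+\delta_j)$. From $\tau$ to $\tau'$, the function $\varepsilon_j$ changes from $0$ to $1$, and the earlier $\varepsilon_l$ do not change. Thus $P(\tau')\le P(\tau)-\eta_j/2$, whereas $|\tau'-\tau|^\gamma\le2\eta_j/j$. It follows that $\{\tau\}\times[0,1]^{m-1}\subset E$.

If $n_j$ grows fast enough, each interval of stage $j-1$ contains at least $M_j=\lfloor\delta_{j-1}/(4\ell_j)\rfloor\ge2$ intervals of stage $j$, with gaps at least $\ell_j$. The standard estimate for Cantor sets (Falconer 1990, Example 4.6) gives

$$
\dim T\ge\liminf_j\frac{\log(M_2\cdots M_{j-1})}{-\log(M_j\ell_j)}=\lim_j\frac{\log\ell_j}{\log\delta_j}=\frac{\gamma}{\gamma^*}.
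$$

Hence $\dim E\ge m-1+\gamma/\gamma^*$.

*Second lower bound.* Let $m\ge2$, $d=2$ and $N=k+1$, so that $1<N/s\le2$. For large $K$ put

$$
A=\lfloor K^s\rfloor+1,\qquad A'=\lfloor(K^N/2)^{1/2}\rfloor\le A.
$$

Divide the unit square into $A^2$ equal squares, retain a fixed set of $A'^2$ of them, and iterate. The resulting self-similar set $\Gamma$ has dimension $2\log A'/\log A$, which tends to $N/s$ as $K\to\infty$.

Label each retained square by its center and by $c=0$. For each $j\ge1$, attach to every retained square of level $j-1$ a second copy of its descendants of levels $j,\dots,j^3$. Label these copies by their centers and by $c=-\eta_j$, where $\eta_j=4^{-j^2}$. Each node has at most $2A'^2\le K^N$ children. Lemma 4.2 applies as in Example 4.2, and we take the program (16).

Its value depends only on $(u_1,u_2)$. It equals $1$ on $\Gamma$ outside a countable union of segments, because the attached copies are finite. Within distance $A^{-j^3}$ of every point of $\Gamma$, there is a center at which the value is at most $1-\eta_j$. Since $A^{-\gamma j^3}=o(\eta_j)$, exactness fails at all those points of $\Gamma$. The segments have dimension $1<\dim\Gamma$, so $\dim E\ge m-2+\dim\Gamma$. Now let $K\to\infty$. □

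**Remark 5.1.** The results concern whole classes of programs and almost every right-hand side. They do not determine the order needed by a particular program at a prescribed right-hand side. For $m=1$ and $t\ge n$, Theorem 3.1 gives every order below $1$ by lowering $t$. We have not treated the endpoint in that case.
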